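# Tight Regularizers for Distributionally Robust Data-Enabled Predictive Control with Hankel Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Wasserstein-robust data-enabled predictive control (DeePC). For Hankel data, its known reformulation as a norm-regularized program is only an upper bound, and we show that the regularizer can be too large by a factor that grows with the horizon. We determine how closely the exact regularizer can be computed when the noise is unbounded and the transport cost sums the $q$-norms of the rows of the data matrix. Consider convex costs that grow like a sum of Euclidean norms of the output, such as 1-norm tracking. For $q=\infty$ we give a semidefinite regularizer of polynomial size that never exceeds the known one and is within Grothendieck's constant $K_G<1.783$ of the exact one. For $2\le q<\infty$ we attain every factor above a constant $\kappa_q\le K_G$, where $\kappa_2=\sqrt{\pi/2}$. By the recent Unique Games theorem, smaller factors are NP-hard to attain, already for one output and a 1-norm cost with time-varying weights in $\{0,1\}$. For $q=1$ the exact regularizer has a closed form, and for $1<q<2$ every constant factor is NP-hard.

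## I. Introduction

A recorded trajectory can take the place of a model in predictive control. Under persistent excitation, the Hankel matrix of one noise-free trajectory spans the finite-horizon behaviour of a controllable linear system [1], and the DeePC algorithm optimizes directly over this span [2]. With noisy data the optimization must be regularized, and one would like the regularizer to reflect the actual uncertainty.

Coulson, Lygeros and Dörfler [3] derived such a regularizer from distributionally robust optimization. Their main theorem bounds the worst-case expected cost over a Wasserstein ball by the nominal cost plus a norm penalty. The bound is exact if the rows of the data matrix can be perturbed independently. The rows of a Hankel matrix are shifts of one signal, so they cannot be. This paper concerns the resulting gap.

Later work has avoided the gap by changing the problem. In [4], the same authors note that Hankel data lie in a proper subspace. They regain tightness with Page matrices, which need many more samples. Huang et al. [5] give a semidefinite reformulation for Hankel-structured uncertainty, but in a deterministic min-max problem with quadratic cost. Urkmez and Heshmati-Alamdari [6] centre the ambiguity set on the residuals of a least-squares predictor. To our knowledge, no tractable bound within a constant factor has been given for the problem of [3] with Hankel data.

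Our approach goes through operator norms. On an unbounded support, Wasserstein robustness amounts to penalizing a Lipschitz constant [7], which can be hard to compute [8]. Semidefinite bounds on operator norms were developed in [9]–[11], and their limits for *unstructured* matrices were studied in [12]–[15]. Two things prevent a direct use of these results. The transport ball is defined by a sum of norms of overlapping windows, which is not the form the constant-factor bounds require. Also, the operator is a convolution, so hardness for arbitrary matrices does not carry over. We cover the relevant part of the ball by polynomially many weighted $q$-balls, and we embed matrices with bounded row sums into a single convolution.

*Contributions:* For convex costs that grow like a sum of Euclidean norms of the output, separable or not, we obtain the following classification.

| Row norm | Polynomial-time approximation threshold for the exact regularizer |
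|---|---|
| $q=1$ | $1$ (closed form) |
| $1<q<2$ | no constant |
| $q=2$ | $\sqrt{\pi/2}$ |
| $2<q<\infty$ | $\kappa_q\le K_G$, defined in Section III |
| $q=\infty$ | $K_G$ |

The lower bounds assume $\mathrm P\ne\mathrm{NP}$ and use time-varying weights. For $q\ge2$ they also use the Unique Games theorem [18]. In that range the regularizer of [3] can be off by a factor of order $\sqrt L$, where $L$ is the depth of the Hankel matrix. For $q=\infty$ and the unweighted 1-norm cost, we prove unconditionally that the exact regularizer has no semidefinite representation of polynomial size.

*Organization:* Section II states the problem and Section III collects the results we cite. Section IV gives the theorems and proofs. Section V evaluates the improvement for the quadcopter parameters of [3], and Section VI concludes.

*Notation:* We fix $q\in[1,\infty]$ and let $1/q+1/r=1$. In statements about computation, $q$ is rational or infinite. We write $e_v$ for a coordinate vector, $\circ$ for the entrywise product and $*$ for convolution on $\mathbb Z$. The norm $\|\cdot\|_{L_q}$ is the $q$-norm for the uniform probability measure on the coordinates. Hats mark measured quantities.

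## II. Problem Statement

An unknown stochastic linear system has $m$ inputs and $p$ outputs. We are given a record $(\hat u,\hat y)$ of length $T$ and the $T_{\rm ini}\ge1$ latest samples $(\hat u_{\rm ini},\hat y_{\rm ini})$. For a horizon $T_{\rm f}\ge1$, put $L=T_{\rm ini}+T_{\rm f}$ and $N=T-L+1$. We assume $N\ge L$, which follows from persistency of excitation.

Split the Hankel matrices of depth $L$ into past and future blocks $\widehat U_{\rm p},\widehat U_{\rm f},Y_{\rm p},Y_{\rm f}$. The decision variable ranges over
$$\mathcal G=\{g\in\mathbb R^N:\widehat U_{\rm p}g=\hat u_{\rm ini},\ \widehat U_{\rm f}g\in\mathcal U\},$$
where $\mathcal U$ is a convex input constraint set. The uncertain quantity is $z=(y,y_{\rm ini})\in\mathbb R^{p(T+T_{\rm ini})}$. With $\lambda_{\rm ini}\ge0$, the cost is
$$c(z,g)=f(\widehat U_{\rm f}g,Y_{\rm f}(z)g)+\lambda_{\rm ini}\|Y_{\rm p}(z)g-y_{\rm ini}\|_1 .$$

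For output channel $i$ and $1\le j\le L$, the data matrix has the row
$$\xi_{ij}(z)=\big(y_i(j),\dots,y_i(j+N-1),\,y_{{\rm ini},i}(j)\big),$$
whose last entry is zero for $j>T_{\rm ini}$. As in [3], the transport cost is $\|z\|_{\rm W}=\sum_{i,j}\|\xi_{ij}(z)\|_q$.

We let $z$ range over its whole space, as is appropriate for nondegenerate Gaussian measurement noise. The data matrix then ranges over all Hankel matrices of the given size. The worst-case cost over the Wasserstein ball of radius $\epsilon$ around $\delta_{\hat z}$ is
$$J(g)=\sup\big\{\mathbb E_Q\,c(z,g):\ \mathbb E_Q\|z-\hat z\|_{\rm W}\le\epsilon\big\}.\tag{1}$$
We seek a tractable convex upper bound on $J$ that is as tight as possible.

**Assumption 1.** The function $f$ is finite and jointly convex, and $f(u,\cdot)$ is Lipschitz for the 1-norm, uniformly in $u$. We denote the least such Lipschitz constant by $\ell$.

The recession function $f^\infty(y)=\lim_{s\to\infty}f(u,y_0+sy)/s$ is then sublinear and independent of $(u,y_0)$. It satisfies $f(u,y_0+y)\le f(u,y_0)+f^\infty(y)$ [22, Thm. 8.5].

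**Assumption 2.** There are finitely many given matrices $\Lambda_k$ with $\max\{f^\infty(y),f^\infty(-y)\}=\sum_k\|\Lambda_ky\|_2$.

Assumption 2 holds whenever $f^\infty(y)=a^\top y+\sum_k\|\Lambda_ky\|_2$, by adding $a^\top$ to the list of matrices. It therefore covers weighted 1-norms, stagewise Euclidean norms, and Huber, hinge and asymmetric linear penalties on affine functions of $(u,y)$. Sums of these and of a convex input cost are covered too.

## III. Preliminaries

### A. The Known Regularizer

For separable $f$, the main theorem of [3] gives $J(g)\le c(\hat z,g)+\epsilon R_0(g)$, where
$$R_0(g)=\max\{\ell\|g\|_r,\ \lambda_{\rm ini}\|{\rm col}(g,-1)\|_r\}.$$
The choice $q=\infty$ yields the 1-norm regularizer used in [2], [3].

### B. Semidefinite Bounds on Operator Norms

Let $q\ge2$, and let $M$ be a matrix with row blocks $M_k$. Define
$${\rm opt}_q(M)=\max_{\|z\|_q\le1}\sum_k\|M_kz\|_2,\qquad {\rm sdp}_q(M)=\max_Z\sum_k\|M_kZ\|_F .$$
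The second maximum is over matrices $Z$ whose rows $Z_v$ satisfy $\|(\|Z_v\|_2)_v\|_q\le1$. This is Nesterov's relaxation [9], [10]. Writing it in terms of Gram matrices and applying conic duality gives
$${\rm sdp}_q(M)=\min_{\alpha,\beta}\left\{\frac{\sum_k\alpha_k+\|\beta\|_{q/(q-2)}}2:\ \begin{pmatrix}{\rm diag}(\alpha_kI)&M\\M^\top&{\rm diag}(\beta)\end{pmatrix}\succeq0\right\}.\tag{2}$$
Here $q/(q-2)$ means $\infty$ for $q=2$ and $1$ for $q=\infty$.

Let $\kappa_q$ be the supremum of ${\rm sdp}_q(M)/{\rm opt}_q(M)$ over nonzero matrices whose blocks are single rows. Grothendieck's inequality and its positive semidefinite version state that $\kappa_\infty=K_G<1.783$ and $\kappa_2=\sqrt{\pi/2}$; see [16]. Applying the former to $M\,{\rm diag}(\|Z_v\|_2)$ shows that $\kappa_q\le K_G$.

### C. Results Used in the Lower Bounds

Fix a finite alphabet and finitely many real payoff functions of two letters. An instance is a distribution over constraints, each applying a payoff to an ordered pair of variables. Its optimum is the largest expected payoff of an assignment.

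The basic semidefinite relaxation gives each variable $v$ pairwise orthogonal vectors $b_{v,\sigma}$, one per letter, that sum to a common unit vector $b_0$. For each constrained pair $(v,w)$, the numbers $\langle b_{v,\sigma},b_{w,\tau}\rangle$ must form a probability distribution. The payoff is averaged with respect to that distribution.

**Fact 1** (Raghavendra [17], combined with the Unique Games theorem [18])**.** Suppose some instance has relaxed value at least $\alpha$ and optimum at most $\beta$. Then for every $\delta>0$ it is NP-hard to distinguish optimum at least $\alpha-\delta$ from optimum at most $\beta+\delta$.

**Fact 2** (Chan [19])**.** Let $k=2^j-1\ge3$ and $\delta>0$. Consider Boolean constraints that apply the Hadamard predicate, which has $k+1$ accepting strings, to literals of $k$ distinct variables. It is NP-hard to distinguish satisfiable weight at least $1-\delta$ from satisfiable weight at most $(k+1)2^{-k}+\delta$.

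**Fact 3** (Rudin–Shapiro [20])**.** If $K$ is a power of two, there is an explicit $\rho\in\{\pm1\}^K$ with $|\sum_{b=0}^{K-1}\rho_bw^b|\le\sqrt{2K}$ for all complex $w$ with $|w|=1$.

## IV. Main Results

Define
$$\psi_g(z)=f^\infty(Y_{\rm f}(z)g)+\lambda_{\rm ini}\|Y_{\rm p}(z)g-y_{\rm ini}\|_1,\qquad R(g)=\max_{\|z\|_{\rm W}\le1}\psi_g(z).$$
For a coordinate $v$ of $z$, let $I_v\subseteq\{1,\dots,L\}$ be the set of rows of its channel in which it occurs.

Under Assumption 2, let $M(g)$ be the matrix of the linear map of $z$ whose blocks are the vectors $\Lambda_kY_{\rm f}(z)g$ and the scalar entries of $\lambda_{\rm ini}(Y_{\rm p}(z)g-y_{\rm ini})$. This matrix is affine in $g$.

**Theorem IV.1 (Tight Reformulation).** *Under Assumption 1, $R$ is convex, $R\le R_0$, and*
$$J(g)=c(\hat z,g)+\epsilon R(g).\tag{3}$$

*(i) If $q=1$, then $R(g)=\max_v\max\{\psi_g(e_v),\psi_g(-e_v)\}/|I_v|$.*

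*(ii) Let $q\ge2$ and let Assumption 2 hold. Take $\eta=0$ if $q=\infty$, and any $\eta\in(0,1]$ otherwise. There is an explicit family $\mathcal D$ of diagonal matrices, independent of the data and of $g$, such that*
$$\bar R(g)=(1+\eta)\max_{\Delta\in\mathcal D}{\rm sdp}_q(M(g)\Delta)$$
*satisfies, for all $g$,*
$$R(g)\le\bar R(g)\le(1+\eta)\min\{\kappa_qR(g),\,R_0(g)\}.\tag{4}$$
*The family has at most $3pL$ members if $q=\infty$, and at most $pL^{O(\eta^{-1}\log(2/\eta))}$ otherwise.*

*(iii) Let $q\ge2$, $p=T_{\rm ini}=\lambda_{\rm ini}=1$ and $f(u,y)=\|y\|_1$. For each $L\ge2$ there are $N\le4L$ and $g\in\mathbb R^N$ with $R_0(g)\ge\frac13\sqrt L\,R(g)$.*

Identity (3) follows from the argument of [7, Thm. 6.3], applied on the Hankel subspace. The new positive result is (ii), which leads to the following algorithm.

**Algorithm 1 (Robust DeePC for Hankel Data).**

1. Minimize $c(\hat z,g)+\epsilon\bar R(g)$ over $\mathcal G$, using one matrix inequality (2) for each $\Delta\in\mathcal D$. Call the minimizer $\bar g$.
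2. Apply the first inputs of $\widehat U_{\rm f}\bar g$.
3. Update $(\hat u_{\rm ini},\hat y_{\rm ini})$ and repeat.

**Remark IV.1.** If $f\ge0$, then (3) and (4) give
$$J(\bar g)\le c(\hat z,\bar g)+\epsilon\bar R(\bar g)\le(1+\eta)\kappa_q\inf_{g\in\mathcal G}J(g).$$
Whenever the true law of $z$ lies in the ball in (1), the objective of Algorithm 1 bounds the out-of-sample cost for every $g$. The probabilistic guarantee of [3] therefore holds with the same radius and confidence.

We next show that the constants in (4) cannot be improved. A *waypoint instance* has $m=p=T_{\rm ini}=\lambda_{\rm ini}=\epsilon=1$, $\hat z=0$, and
$$f(u,y)=\sum_{j\in S\setminus\{1\}}|y_{j-1}|,\qquad 1\in S\subseteq\{1,\dots,L\}.$$
For such an instance $J=R$. To approximate a number $J$ within $\kappa$ means to return a number in $[J,\kappa J]$.

**Theorem IV.2 (Limits of Reformulation).** *For waypoint instances the following hold.*

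*(i) If $2\le q\le\infty$, it is NP-hard to approximate $J(g)$ within any fixed $\kappa<\kappa_q$.*

*(ii) If $1<q<2$, it is NP-hard to approximate $J(g)$ within any constant.*

*(iii) If $q=\infty$ and $f(u,y)=\|y\|_1$, it is NP-hard to compute $J(g)$ exactly. Moreover, for even $L$ and suitable $N=O(L^3)$, every linear extended formulation of the epigraph of $R$ has size $2^{\Omega(L)}$, and every semidefinite one has size $2^{\Omega(L^{2/13})}$.*

*The three NP-hardness claims also hold for $\min_{g\in\mathcal G}J(g)$ if the number of outputs may grow.*

**Remark IV.2.** Only part (i) uses the recent preprint [18]. Without it, (i) holds under the Unique Games Conjecture.

The proof of Theorem IV.1 rests on two lemmas. The first handles the overlapping windows.

**Lemma IV.1 (Covering).** *In the setting of Theorem IV.1(ii), there is a family $\mathcal D$ of nonnegative diagonal matrices, of the stated size, such that $\|\Delta z\|_{\rm W}\le\|z\|_q$ for all $\Delta\in\mathcal D$ and all $z$, and*
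$$\max_{\Delta\in\mathcal D}{\rm opt}_q(M(g)\Delta)\le R(g)\le(1+\eta)\max_{\Delta\in\mathcal D}{\rm opt}_q(M(g)\Delta).$$

*Proof.* The transport ball is symmetric, so $R(g)$ is the maximum on it of the seminorm
$$\tilde\psi(z)=\max\{\psi_g(z),\psi_g(-z)\}=\sum_k\|M_k(g)z\|_2 .$$
The left inequality will thus follow from $\|\Delta z\|_{\rm W}\le\|z\|_q$.

The norm $\|\cdot\|_{\rm W}$ is additive over channels, so some maximizer is supported on one channel. We construct a family for each channel and drop the index $i$. The sample $y(t)$ occurs in rows $\max(1,t-N+1),\dots,\min(L,t)$. Since $N\ge L$, this set is a prefix or a suffix of $\{1,\dots,L\}$. The sample $y_{\rm ini}(j)$ occurs only in row $j$.

*Case $q=\infty$.* For each prefix, suffix or singleton $I$, let $\Delta_I$ have entry $1/|I|$ at the coordinates $v$ with $I_v\subseteq I$, and zero elsewhere. Only rows in $I$ are nonzero for $\Delta_Iz$, so $\|\Delta_Iz\|_{\rm W}\le\|z\|_\infty$.

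Put $z^\tau_v={\rm sign}(z_v)\mathbf 1\{|z_v|>\tau\}$. Then $z=\int_0^\infty z^\tau d\tau$ and $\|z\|_{\rm W}=\int_0^\infty\|z^\tau\|_{\rm W}\,d\tau$. It therefore suffices to prove
$$\tilde\psi(z)\le\|z\|_{\rm W}\max_I{\rm opt}_\infty(M(g)\Delta_I)$$
for $z$ with entries in $\{0,\pm1\}$.

For such $z$, the norm $\|z\|_{\rm W}$ is the size of the union of the sets $I_v$ with $z_v\ne0$. If the largest prefix and largest suffix among these sets meet, the union is $\{1,\dots,L\}$, which we take as a single part. Otherwise, those two sets (when present) and the remaining singletons partition the union. In both cases each of the sets $I_v$ lies in one part. Split $z=\sum_Iz^I$ accordingly. Since $z^I=|I|\Delta_Iz^I$, we have $\tilde\psi(z^I)\le|I|\,{\rm opt}_\infty(M(g)\Delta_I)$. Summing proves the claim.

*Case $q<\infty$.* For a positive probability vector $\pi\in\mathbb R^L$, let $\Delta_\pi$ have entries $(\sum_{j\in I_v}\pi_j^{1-q})^{-1/q}$ on the channel. With $a_j=\|\xi_j(z)\|_q$, Jensen's inequality gives
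$$\|\Delta_\pi^{-1}z\|_q^q=\sum_j\pi_j(a_j/\pi_j)^q\ge\Big(\sum_ja_j\Big)^q.\tag{5}$$
Hence $\|\Delta_\pi z\|_{\rm W}\le\|z\|_q$. By the equality in (5), it remains to list few vectors $\pi$ so that some maximizer satisfies $a_j\le(1+\eta)\pi_j$ for all $j$ and one listed $\pi$.

Take a maximizer, so that $\sum_ja_j\le1$, and set $a_j^0=\|(y(j),\dots,y(j+N-1))\|_q$. Redistribute the total $\sum_j|y_{\rm ini}(j)|$ over the past rows in proportion to $a_j^0$, or equally if these all vanish. Give $y_{\rm ini}(j)$ the sign opposite to $(Y_{\rm p}g)_j$. This does not decrease $\tilde\psi$. By the triangle inequality in $\mathbb R^2$, it does not increase $\|z\|_{\rm W}$. On the past rows, $a_j$ is now constant or proportional to $a_j^0$. Also,
$$(a_j^0)^q=\sum_{t=j}^L|y(t)|^q+\sum_{t=L+1}^{j+N-1}|y(t)|^q .$$
It follows that $a_j=\|(b_j,b'_j)\|_q$, where $b\ge0$ is nonincreasing and $b'\ge0$ is nondecreasing, separately on the past and on the future rows. Each of these four monotone pieces has sum at most one.

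We bound each piece from above using Birgé's partition [21]. Let $\delta=\eta/8$, $t_1=1$ and $t_{i+1}=t_i+\lceil\delta t_i\rceil$. The piece is cut into $k=O(\delta^{-1}\log L)$ intervals $[t_i,t_{i+1})$.

On each interval, raise a nonincreasing piece to its first value there. A superlevel set $\{1,\dots,s\}$ grows by at most $\delta s$ points, so the sum grows by at most $\delta$. Then raise each constant until the sum over its interval is a positive multiple of $\delta/k$. This adds at most another $\delta$. The result is specified by $k$ positive integers with sum at most $3k/\delta$, so there are at most $(3e/\delta)^k$ possible results. Nondecreasing pieces are treated in reverse order.

For each choice of four results $\bar b,\bar b'$, put $\bar a_j=\|(\bar b_j,\bar b'_j)\|_q$ and list $\pi=\bar a/\sum_j\bar a_j$. For the choice arising from the maximizer, $\bar a\ge a$ and $\sum_j\bar a_j\le1+8\delta=1+\eta$. Thus $a_j\le(1+\eta)\pi_j$. The list has at most $(3e/\delta)^{O(\delta^{-1}\log L)}$ members. ∎

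**Lemma IV.2 (Row Blocks).** *For $q\ge2$ and blocks of any size, ${\rm opt}_q(M)\le{\rm sdp}_q(M)\le\kappa_q\,{\rm opt}_q(M)$.*

*Proof.* For the first inequality, take $Z$ with one column. For the second, let $\gamma$ be a standard Gaussian vector. Then
$$\mathbb E|\gamma^\top M_kz|=\sqrt{2/\pi}\,\|M_kz\|_2,\qquad \mathbb E\|\gamma^\top M_kZ\|_2\ge\sqrt{2/\pi}\,\|M_kZ\|_F .$$
The inequality follows from the singular value decomposition, because $(\sum\sigma_i^2\gamma_i^2)^{1/2}\ge\sum\sigma_i^2|\gamma_i|$ when $\sum\sigma_i^2=1$.

Apply the definition of $\kappa_q$ to the matrix with rows $s^{-1}\gamma_{kl}^\top M_k$, $1\le l\le s$, where the $\gamma_{kl}$ are independent. Let $s\to\infty$. The law of large numbers holds uniformly on the compact ball $\|z\|_q\le1$, and the factors $\sqrt{2/\pi}$ cancel. ∎

We also need to express $R$ as a convolution norm for waypoint costs. Call $g$ *padded* if its first and last $L$ entries vanish, and put
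$$C(S,g)=\max_{\theta\in[-1,1]^S}\|\theta*g\|_r ,$$
where $\theta$ is extended by zero.

**Lemma IV.3 (Padded Vectors).** *For a waypoint instance and padded $g$,*
$$C(S,g)/L\le R(g)\le C(S,g)/L+1.$$
*If $q=\infty$, then $R(g)=\max\{1,(C(S,g)+1)/L\}$.*

*Proof.* When $y_{\rm ini}=0$, we have $\psi_g(z)=\max_\theta\sum_t(\theta*g)(t+1)\,y(t)$. This involves only $y^{\rm mid}=(y(L),\dots,y(N))$, which occurs in every row. Thus $\|z\|_{\rm W}\ge L\|y^{\rm mid}\|_q$, with equality when the other coordinates vanish. The coordinate $y_{\rm ini}$ adds at most $|y_{\rm ini}|\le\|z\|_{\rm W}$ to $\psi_g$. Hölder duality gives the first claim.

For the second claim use Lemma IV.1. The set $I=\{1,\dots,L\}$ contributes $(C(S,g)+1)/L$. Any other $I$ contributes $1/|I|$ if it contains $1$, and zero otherwise. ∎

*Proof of Theorem IV.1.* We have
$$c(\hat z+z,g)\le c(\hat z,g)+\psi_g(z)\le c(\hat z,g)+R(g)\|z\|_{\rm W},$$
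which gives "$\le$" in (3). Conversely, let $z^\star$ attain $R(g)$, and move probability $\epsilon/s$ from $\hat z$ to $\hat z+sz^\star$. This distribution is feasible for large $s$, and its expected cost tends to $c(\hat z,g)+\epsilon R(g)$.

Each $\psi_g(z)$ is convex in $g$, so $R$ is convex. Hölder's inequality, applied row by row, gives $R\le R_0$.

(i) Here $\|z\|_{\rm W}=\sum_v|I_v||z_v|$. The convex function $\psi_g$ attains its maximum at a vertex $\pm e_v/|I_v|$ of the unit ball.

(ii) Lemmas IV.1 and IV.2 give $R\le\bar R\le(1+\eta)\kappa_qR$. It remains to show that ${\rm sdp}_q(M(g)\Delta)\le R_0(g)$.

Let $Z$ be feasible and put $z'_v=\Delta_{vv}\|Z_v\|_2$, so that $\|z'\|_{\rm W}\le1$. Apply $z\mapsto Y_{\rm f}(z)g$ to each column of $\Delta Z$. Row $(i,j)$ of the result has Euclidean norm at most $\|g\|_r\|\xi_{ij}(z')\|_q$. Every coordinate vector $e$ satisfies $\sum_k\|\Lambda_ke\|_2\le\ell$. By the triangle inequality, the future blocks therefore contribute at most
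$$\ell\|g\|_r\sum_{i,\,j>T_{\rm ini}}\|\xi_{ij}(z')\|_q .$$
In the same way, the past blocks contribute at most $\lambda_{\rm ini}\|{\rm col}(g,-1)\|_r\sum_{i,\,j\le T_{\rm ini}}\|\xi_{ij}(z')\|_q$. The total is at most $R_0(g)$.

(iii) Let $K\in[L,2L)$ be a power of two. Let $g$ be the sequence of Fact 3 with $L$ zeros added at each end. For $\theta\in[-1,1]^L$, Parseval's identity gives $\|\theta*g\|_2\le\sqrt{2KL}$. Since $\theta*g$ has at most $2K$ nonzero entries and $r\le2$,
$$\|\theta*g\|_r\le(2K)^{1/r}\sqrt L\le2\sqrt L\,\|g\|_r .$$
As $\|g\|_r\ge\sqrt L$, Lemma IV.3 gives $R(g)\le3\|g\|_r/\sqrt L\le3R_0(g)/\sqrt L$. ∎

The key step towards Theorem IV.2 is to simulate a matrix by a convolution. Let $\Phi$ be a rational matrix whose rows have 1-norm at most one, and let $\mu$ be a rational probability vector on its rows. Put
$${\rm val}(\Phi,\mu)=\max_{\|x\|_\infty\le1}\Big(\sum_c\mu_c|(\Phi x)_c|^r\Big)^{1/r}.$$
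If the rows of $\Phi$ are simply written into $g$, their unwanted shifts can dominate the norm. We avoid this by representing each row by a periodic signal with its own prime period.

**Lemma IV.4 (Embedding).** *Fix $q\in(1,\infty]$ and $\delta>0$. Given $(\Phi,\mu)$, one can construct in deterministic polynomial time a depth $L$, a set $S\subseteq\{1,\dots,L\}$ containing $1$, a padded $g$ with entries in $\{0,\pm1\}$, and an explicit scale $\varrho>0$ such that*
$$|C(S,g)/\varrho-{\rm val}(\Phi,\mu)|\le3\delta .$$

*Proof.* Round $\mu$ to multiples of $1/m_0$ with 1-norm error at most $\delta^r$, and repeat the rows accordingly. This needs $m_0$ only linear in the number of rows, and it changes ${\rm val}$ by at most $\delta$. We may thus assume that $\mu$ is uniform on $m_0$ rows. Delete any zero columns. By duality,
$${\rm val}=\max_{\|\tau\|_{L_q}\le1}\sum_j\Big|\frac1{m_0}\sum_c\Phi_{cj}\tau_c\Big|.\tag{6}$$

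*Step 1: Sparse columns.* This step is a form of Maurey's sampling argument. Let $s=\min(q,2)>1$, and fix an integer $d$ with $2d^{1/s-1}\le\delta$. Put $w_j=m_0^{-1}\sum_c|\Phi_{cj}|$, so that $\sum_jw_j\le1$. For each $j$, draw rows $c_1,\dots,c_d$ independently, with probabilities $|\Phi_{cj}|/(m_0w_j)$.

Form a matrix $\Psi$ with $m_1=m_0d$ rows $(c,l)$ and one column $i$ for each possible outcome $(j,c_1,\dots,c_d)$. This column has the entries ${\rm sign}(\Phi_{c_lj})$ in rows $(c_l,l)$ and zeros elsewhere. Its weight $\omega_i>0$ is $w_j$ times the probability of the outcome. The number $n_1$ of columns is polynomial, and $\sum_i\omega_i\le1$. Define
$${\rm val}'=m_0\max_{\|x\|_\infty\le1}\|\Psi(\omega\circ x)\|_{L_r}=\max_{\|\tau\|_{L_q}\le1}\sum_jw_j\,\mathbb E\Big|\frac1d\sum_lV_{jl}\Big|,$$
where now $\tau\in\mathbb R^{m_1}$ and $V_{jl}={\rm sign}(\Phi_{c_lj})\tau_{c_l,l}$.

Replacing each $V_{jl}$ by its mean gives the objective of (6) at $\bar\tau_c=d^{-1}\sum_l\tau_{c,l}$. These vectors $\bar\tau$ fill exactly the unit ball of $L_q$. By symmetrization and $s\le2$,
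$$\mathbb E\Big|\sum_l(V_{jl}-\mathbb EV_{jl})\Big|\le2\,\mathbb E\Big(\sum_lV_{jl}^2\Big)^{1/2}\le2\Big(\sum_l\mathbb E|V_{jl}|^s\Big)^{1/s}.$$
The bound on the row sums of $\Phi$ gives $\sum_jw_j\sum_l\mathbb E|V_{jl}|^s\le d\|\tau\|_{L_s}^s\le d$. Hölder's inequality now yields $|{\rm val}'-{\rm val}|\le2d^{1/s-1}\le\delta$.

*Step 2: The waypoints.* From now on, $c$ indexes the rows of $\Psi$. Put $a=1/\max(r,2)$. Choose a power of two $K\ge\max(2,n_1)$ such that $m_0(n_1+15)K^{-a}\le\delta$ and the interval $(K^2,2K^2]$ contains $m_1$ distinct primes $P_c$. By the prime number theorem, $K$ can be taken of polynomial size. Set
$$\nu=2K^3,\qquad \nu_i=2K^2\lceil K\omega_i\rceil .$$
Then $|\nu_i/\nu-\omega_i|\le1/K$, $\sum_i\nu_i\le2\nu$, and $\nu_i\ge P_c$ for all $i$ and $c$.

Let $S_0=\{1\}$. Let $S_i$ consist of the first $\nu_i$ integers above $\max S_{i-1}$ that are congruent to $0$ modulo $P_c$ whenever $\Psi_{ci}=1$, and to $1$ modulo $P_c$ whenever $\Psi_{ci}=-1$. By the Chinese remainder theorem, $S_i$ is an arithmetic progression. Its difference is at most $(2K^2)^d$ and is coprime to $P_c$ whenever $\Psi_{ci}=0$. Put $S=\bigcup_{i\ge0}S_i$ and $L=1+\max S$. Then $L\le2+2\nu(2K^2)^d$ is polynomial.

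*Step 3: The periodic signals.* With $\rho$ from Fact 3, let $\Gamma_c$ be the $P_c$-periodic sequence given by
$$\Gamma_c(bK+b')=(-1)^{b'}\rho_b\quad(0\le b,b'<K),\qquad \Gamma_c(t)=0\quad(K^2\le t<P_c).$$
The generating polynomial of one period is $\big(\sum_{b'}(-w)^{b'}\big)\big(\sum_b\rho_bw^{Kb}\big)$. Its squared modulus on the unit circle is at most $2K^3$.

Fix $\theta\in[-1,1]^S$, and let $x_i$ be the mean of $\theta$ on $S_i$. For $i\ge1$ define
$$\zeta_{ci}(t)=\frac1{\nu_i}\sum_{j\in S_i}\theta_j\Gamma_c(t-j)-\Psi_{ci}x_i\Gamma_c(t).$$
Clearly $|\zeta_{ci}|\le2$. We claim that the sum of $\zeta_{ci}^2$ over one period is at most $8K$.

- If $\Psi_{ci}=1$, then $\zeta_{ci}=0$.
- If $\Psi_{ci}=-1$, then $\zeta_{ci}(t)=x_i(\Gamma_c(t-1)+\Gamma_c(t))$. This vanishes except at the $K+1$ residues $0,K,\dots,K^2$.
- If $\Psi_{ci}=0$, each residue class modulo $P_c$ contains at most $\lceil\nu_i/P_c\rceil\le2\nu_i/P_c$ points of $S_i$. So $\zeta_{ci}$ is the cyclic convolution of $\Gamma_c$ with a vector of 1-norm at most one and entries at most $2/K^2$ in modulus. That vector has squared 2-norm at most $2/K^2$. By Parseval's identity, the sum is at most $2K^3\cdot2/K^2=4K$.

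This proves the claim. For $P_c$-periodic $X$, put $\|X\|_{(c)}=(K^{-2}\sum_{t\bmod P_c}|X(t)|^r)^{1/r}$, so that $\|\Gamma_c\|_{(c)}=1$. The claim implies $\|\zeta_{ci}\|_{(c)}\le4K^{-a}$. For $r\le2$ this follows from Hölder's inequality and $P_c\le2K^2$, and for $r\ge2$ from $|\zeta_{ci}|\le2$.

Let $X_c=\nu^{-1}\theta*\Gamma_c$. Summing over $i$, with the point of $S_0$ treated separately, gives
$$\Big|\|X_c\|_{(c)}-|(\Psi(\omega\circ x))_c|\Big|\le8K^{-a}+\frac{n_1}K+\frac1\nu.\tag{7}$$

*Step 4: Truncation.* Let $g_c=(\Gamma_c(0),\dots,\Gamma_c(LP_c-1))$. Concatenate these blocks into $g$, with $L$ zeros between blocks and at both ends. Then $\|\theta*g\|_r^r=\sum_c\|\theta*g_c\|_r^r$.

The sequence $\nu^{-1}\theta*g_c$ differs from the restriction of $X_c$ to $\{1,\dots,LP_c\}$ in at most $2L$ places. In each place it differs by at most $\|\theta\|_1/\nu\le3$. Hence
$$\Big|\frac{\|\theta*g_c\|_r}{\nu(LK^2)^{1/r}}-\|X_c\|_{(c)}\Big|\le3(2/K^2)^{1/r}\le6K^{-a}.\tag{8}$$
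Set $\varrho=\nu(m_1LK^2)^{1/r}/m_0$. By (7), (8) and the triangle inequality in $L_r$,
$$\Big|\|\theta*g\|_r/\varrho-m_0\|\Psi(\omega\circ x)\|_{L_r}\Big|\le m_0(n_1+15)K^{-a}\le\delta .$$
As $\theta$ ranges over $[-1,1]^S$, the vector $x$ ranges over the whole cube. Maximizing gives $|C(S,g)/\varrho-{\rm val}'|\le\delta$. ∎

*Proof of Theorem IV.2.* Multiplying $g$ by a large integer makes the additive term $1$ in Lemma IV.3 negligible. By Lemma IV.4, parts (i) and (ii) therefore reduce to the following task. For the given $\kappa$, find constants $v_1>\kappa v_0>0$ such that it is NP-hard to distinguish ${\rm val}\ge v_1$ from ${\rm val}\le v_0$.

(i) By the definition of $\kappa_q$ and Hölder duality, there are a rational matrix $\Phi^0$ with entries in $[-1,1]$ and unit vectors $\mathbf x_j$ such that
$$\alpha:=\mathbb E_c\|\mathbb E_j\Phi^0_{cj}\mathbf x_j\|_2^r>\kappa^r\beta,\qquad \beta:=\max_{\|x\|_\infty\le1}\mathbb E_c|\mathbb E_j\Phi^0_{cj}x_j|^r .$$
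The averages are uniform. Write $\mathbb E_j\Phi^0_{cj}\mathbf x_j=h_c\mathbf e_c$, where $h_c\in[0,1]$ and $\mathbf e_c$ is a unit vector.

Young's identity reads $\max_{|\tau|\le1}(h\tau-|\tau|^q/q)=|h|^r/r$ for $|h|\le1$. For $q=\infty$ the term $|\tau|^q/q$ is omitted, here and below. Choose a finite symmetric set $\mathcal T\subset[-1,1]\setminus\{0\}$ on which this maximum is attained up to $\delta$ for every such $h$. Use the alphabet $\{\pm1\}\times\mathcal T$ and, for each entry $\phi$ of $\Phi^0$, the payoff
$$\big((x,\tau),(x',\tau')\big)\mapsto\phi\,x\tau'-|\tau'|^q/q .$$

Any instance is a distribution over triples $(j,c,\phi)$, where $(j,c)$ is the ordered pair of variables. Let $\mu$ be the law of the second variable, and put $\Phi_{cj}=\mathbb E[\phi\,\mathbf 1\{\text{the first variable is }j\}\mid c]$. The rows of $\Phi$ have 1-norm at most one. The two components of a letter can be chosen independently. Optimizing the second components shows that the optimum of the instance lies in
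$$\big[{\rm val}(\Phi,\mu)^r/r-\delta,\ {\rm val}(\Phi,\mu)^r/r\big].\tag{9}$$

Now take the instance with one variable for each row and each column of $\Phi^0$, and with the uniform distribution on the triples $(j,c,\Phi^0_{cj})$. Its optimum is at most $\beta/r$.

To bound its relaxed value, choose $\tau_c\in\mathcal T$ that is $\delta$-optimal for $h_c$. Fix any $\tau_0\in\mathcal T$ and a unit vector $b_0$ orthogonal to all $\mathbf x_j$ and $\mathbf e_c$. Assign $(b_0\pm\mathbf x_j)/2$ to the letters $(\pm1,\tau_0)$ of $j$, and $(b_0\pm\mathbf e_c)/2$ to the letters $(1,\pm\tau_c)$ of $c$. Assign zero to all other letters. The inner products $(1\pm\langle\mathbf x_j,\mathbf e_c\rangle)/4$ form probability distributions, so this solution is feasible. Its value is
$$\mathbb E_c\big(h_c\tau_c-|\tau_c|^q/q\big)\ge\alpha/r-\delta .$$
By Fact 1 and (9), it is NP-hard to distinguish ${\rm val}^r\ge\alpha-2r\delta$ from ${\rm val}^r\le\beta+2r\delta$. A small enough $\delta$ proves (i).

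(ii) Here $r>2$. Apply Fact 2 with $k\ge7$, and replace each constraint by $k+1$ equally weighted conjunctions, one for each accepting string. It is then NP-hard to distinguish satisfiable weight at least $1/(2k+2)$ from satisfiable weight at most $2^{1-k}$.

Let $\mu$ be the weights of the conjunctions. Let row $c$ of $\Phi$ contain the signs of the literals of conjunction $c$, divided by $k$. In the first case, ${\rm val}\ge(2k+2)^{-1/r}$.

In the second case, fix $x$ in the cube and draw the variables independently with mean vector $x/\sqrt k$. The expected satisfied weight is at most $2^{1-k}$, so
$$\sum_c\mu_c\prod_j\big(1+\sqrt k\,\Phi_{cj}x_j\big)\le2 .$$
Since $1+t\ge e^{t-t^2}$ for $|t|\le1/2$, this gives $\sum_c\mu_ce^{\sqrt k(\Phi x)_c}\le2e$. The same holds for $-x$. Using $|t|^r\le(r/e)^re^{|t|}$, we obtain
$${\rm val}\le(4e)^{1/r}\frac{r}{e\sqrt k}\le\frac{2r}{\sqrt k}.$$
The ratio of the bounds in the two cases tends to infinity with $k$, which proves (ii).

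(iii) Let $\Phi\in[-1,1]^{n\times n}$, $L=2n+2$ and $S=\{1,\dots,L\}$. For each pair $(i,j)$, put $(s_1,s_2,s_3,s_4)=(1,\,1+i,\,1+n+j,\,L)$. For each $\sigma\in\{\pm1\}^4$, form a block indexed by $0,\dots,L-1$ with the entries
$$(1-\Phi_{ij}\sigma_1\sigma_2\sigma_3\sigma_4)\,\sigma_l\quad\text{at positions }L-s_l,\quad l=1,\dots,4,$$
and zeros elsewhere. Separate and pad the $16n^2$ blocks by $L$ zeros. The resulting vector $g(\Phi)$ is affine in $\Phi$ and has length $O(L^3)$.

By convexity it suffices to consider $\theta\in\{\pm1\}^L$. At time $t$, a block contributes
$$(1-\Phi_{ij}\sigma_1\sigma_2\sigma_3\sigma_4)\Big|\sum_l\sigma_l\theta_{t-L+s_l}\Big|$$
to $\|\theta*g(\Phi)\|_1$.

If $t\ne L$, one of the four indices lies outside $S$, so some $\sigma_l$ is absent from the absolute value. The sum over $\sigma$ then depends on neither $\Phi$ nor $\theta$. If $t=L$, the sum over $\sigma$ is $24+8\Phi_{ij}\theta_1\theta_L\theta_{1+i}\theta_{1+n+j}$, because
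$$\sum_\sigma\Big|\sum_l\sigma_l\Big|=24,\qquad\sum_\sigma\sigma_1\sigma_2\sigma_3\sigma_4\Big|\sum_l\sigma_l\Big|=-8 .$$
Let $c_n=\|\mathbf 1*g(0)\|_1\ge24n^2\ge L$. Lemma IV.3 gives
$$L\,R(g(\Phi))=1+c_n+8\|\Phi\|_{\infty\to1},\qquad\|\Phi\|_{\infty\to1}=\max_{x,x'\in\{\pm1\}^n}x^\top\Phi x'.\tag{10}$$
Computing this norm is NP-hard [11].

By (10), an extended formulation of the epigraph of $R$ yields one of the polytope $\{\Phi:\|\Phi\|_{\infty\to1}\le1\}$, after adding the $2n^2$ inequalities $-1\le\Phi_{ij}\le1$. A polytope and its polar have transposed slack matrices, so they have the same linear and semidefinite extension complexities [23]. The polar here is ${\rm conv}\{xx'^\top\}$, and its face of trace $n$ is the cut polytope ${\rm conv}\{xx^\top\}$. That polytope has linear extension complexity $2^{\Omega(n)}$ [24] and semidefinite extension complexity $2^{\Omega(n^{2/13})}$ [25]. This proves (iii).

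*Optimal values.* Given a waypoint instance and $g^0\in\mathbb R^N$, add $N$ output channels that do not enter $f$. Give the $i$-th of them the data $\hat y_i(t)=\mathbf 1\{t=i\}$ and $\hat y_{{\rm ini},i}=g^0_i$. Then $c(\hat z,g)=\|g-g^0\|_1$.

The function $R$ is unchanged, because its maximum is attained on one channel, and a new channel carries only a term that the original channel also has. By Hölder's inequality, $|R(g)-R(g^0)|\le\|g-g^0\|_1$. Take any persistently exciting input, $\mathcal U=\mathbb R^{T_{\rm f}}$ and $\hat u_{\rm ini}=\widehat U_{\rm p}g^0$. Then $g^0$ is feasible and $\min_{g\in\mathcal G}J(g)=R(g^0)$. ∎

## V. Example

The quadcopter study in [3] uses $q=\infty$, $T_{\rm ini}=1$, $T_{\rm f}=30$, $N=184$, $\lambda_{\rm ini}=10^5$, and a 1-norm tracking cost with weight $200$. Its regularizer is $R_0(g)=10^5(\|g\|_1+1)$.

We can bound $\bar R$ by hand, since ${\rm sdp}_\infty(M)$ is at most the sum of the absolute entries of $M$. For every $\Delta_I$, the future rows contribute at most $200\|g\|_1$. The past row contributes at most $10^5(\|g\|_1+1)/31$ if $I=\{1,\dots,31\}$. It contributes at most $10^5(1+\sum_{k\le s}|g_k|)/s$ for a shorter prefix of length $s$, and zero otherwise. Hence
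$$\bar R(g)\le200\|g\|_1+10^5\max\Big\{\frac{\|g\|_1+1}{31},\ 1+\|g\|_\infty\Big\}.$$
In particular, $\bar R(g)<R_0(g)/29$ whenever $\|g\|_1+1\ge31(1+\|g\|_\infty)$. This compares the two certificates at the same radius. It makes no claim about closed-loop performance.

## VI. Conclusion

We have classified, for $q$-norm transport costs, unbounded noise and costs that grow like sums of Euclidean norms, how accurately the Wasserstein regularizer of DeePC can be computed from Hankel data. For the metric behind 1-norm regularization, a semidefinite regularizer replaces a horizon-dependent loss by Grothendieck's constant. Given the Unique Games theorem, no polynomial-time method achieves a smaller constant unless $\mathrm P=\mathrm{NP}$.

For the unweighted 1-norm cost we have ruled out efficient exact reformulations, but the best approximation factor remains open. For bounded noise, $\bar R$ still gives a valid upper bound, and its tightness is also open.
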